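# Deciding Containment for Guarded-Negation Datalog with Disjunctive Views

Claude

*Autonomous unpublished manuscript*

## Abstract

Bárány, ten Cate and Otto proved that query containment is decidable for GN-Datalog, the fragment of stratified Datalog in which rule heads and negated atoms are guarded. We extend this result to a language with disjunctive rules, GN-Datalog$^\vee$. Each stratum passes its certain answers to later strata as a view. Views may contain unguarded tuples, and they may be nested and negated. We require that rules are constant-free, and that negated atoms and head atoms other than view atoms are guarded by database atoms.

We prove that containment of such queries is decidable over finite databases, and also over unrestricted ones. The two problems are different, and neither is elementary. The language includes GN-Datalog, frontier-guarded disjunctive Datalog and constant-free nested monadically defined queries. It is not contained in least fixed-point logic.

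## 1 Introduction

Recursion, negation and disjunctive rules are standard ways of extending conjunctive queries. Unrestricted recursion or negation makes query containment undecidable, and guardedness is the best-known remedy. Bárány, ten Cate and Otto [3, Theorem 6.1] showed that containment is 2ExpTime-complete for GN-Datalog, which has recursion and negation but no disjunctive rules. Barsukov, Pinsker and Rydval [5] proved decidability for the logic GMSNP. This logic corresponds to frontier-guarded disjunctive Datalog, which has no negation.

We show that the three features can be combined. Consider a schema with relations Job, Before and Conflict. A first view may compute the transitive closure of Before. A second may ask whether *every assignment of jobs to three machines puts on one machine two conflicting jobs that the first view leaves unordered*. Later views may use this one or its negation, and may apply recursion and disjunction again. Each view exports only its certain answers, that is, the tuples that hold however its disjunctions are resolved.

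Two obstacles separate this language from GN-Datalog. Properties such as non-3-colourability are lost when a database is unravelled into a tree-like one, so the usual reduction to tree automata is unavailable. Moreover, negation can require every fact to have a witness, whose facts need witnesses in turn. In a finite database this process must close up, and the cycles so created must not make a negated view true.

**Outline and Main Results.** Section 2 collects the published results that we use. Section 3 defines GN-Datalog$^\vee$, and Section 4 compares it with earlier languages.

Section 5 contains the main result, Theorem 5.1: containment of GN-Datalog$^\vee$ queries is decidable, on finite and on unrestricted instances. This extends the decidability part of the theorem of [3]. Its complexity bound cannot be extended, because of a lower bound from [13]. We overcome the first obstacle by evaluating queries on highly symmetric infinite instances. We overcome the second by an $\omega$-regular game and a construction of finite covers.

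Section 6 discusses the limits of the result. The longer proofs are in the appendix.

## 2 Preliminaries

**Instances.** An instance is a set of facts over a finite relational schema. It is finite unless we call it *unrestricted*. Its active domain is $\mathit{adom}(I)$, and a subinstance is a subset of its facts. A query $q_1$ is contained in $q_2$ on a class of instances if $q_1(I)\subseteq q_2(I)$ for every $I$ in the class.

**Graphs and Covers.** Graphs are finite, nonempty and directed, and may have loops and parallel edges. Paths, trees and connectedness disregard directions. A graph *over* $M$ is a graph with a homomorphism to $M$, along which it inherits all labels. A *cover* of a connected graph $M$ is a connected graph over $M$ whose homomorphism is bijective on the outgoing edges, and on the incoming edges, of each vertex. This homomorphism is then surjective.

**Known Results.** Let $K$ be the Cantor space. A group of homeomorphisms is given the topology whose basic open subgroups are the stabilisers of finitely many clopen sets. A topological group is *extremely amenable* if each of its continuous actions on a nonempty compact Hausdorff space has a fixed point.

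**Theorem 2.1.**

1. *(Kechris, Pestov and Todorcevic [19, Section 6].) The Boolean algebra of clopen subsets of $K$ has a linear order with the following properties.*
   - *In every finite subalgebra, $S<T$ iff the greatest atom inside $S\triangle T$ lies in $T$.*
   - *Every order-preserving isomorphism of finite subalgebras is induced by a member of the group $L$ of homeomorphisms of $K$ that preserve the order.*
   - *The group $L$ is extremely amenable.*
2. *(Bodirsky, Pinsker and Tsankov [11, Lemma 13].) Open subgroups of extremely amenable groups are extremely amenable.*
3. *(Büchi and Landweber [15].) In a two-player game on a finite graph with an $\omega$-regular winning condition, the winner is computable and has a finite-memory winning strategy.*

## 3 Disjunction in GN-Datalog

**Definition 3.1 (GN-Datalog$^\vee$).** A query over a schema $\sigma$ is a sequence of *strata* $\Pi_1,\dots,\Pi_n$. Stratum $\Pi_j$ has its own *private* relation symbols, a *view* symbol $V_j$, and finitely many constant-free rules
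$$\alpha_1\lor\dots\lor\alpha_m\ \leftarrow\ \beta_1,\dots,\beta_s,\neg\gamma_1,\dots,\neg\gamma_t\qquad(m,s\ge1,\ t\ge0).$$
The rules satisfy the following conditions.

- The head is a single $V_j$-atom (an *output rule*) or a disjunction of private atoms.
- Each $\gamma_i$ uses a symbol from $\sigma\cup\{V_1,\dots,V_{j-1}\}$. Each $\beta_i$ uses such a symbol or a private symbol of $\Pi_j$.
- Every variable occurs in some $\beta_i$.
- Each $\gamma_i$ and each private head atom has a *guard*: a $\sigma$-atom among the $\beta$'s that contains all its variables.

Suppose that $I$ and $V_1(I),\dots,V_{j-1}(I)$ are given. A *model* of $\Pi_j$ interprets the private symbols and $V_j$ over $\mathit{adom}(I)$ so that all rules hold. Then $V_j(I)$ is the intersection of the interpretations of $V_j$ in all models. The answer to the query is $V_n(I)$.

Heads of output rules need no guard. The definition also applies to unrestricted instances. Taking models over a superset of $\mathit{adom}(I)$ does not change $V_j(I)$: such models restrict to models over $\mathit{adom}(I)$, and the latter remain models over the superset.

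**Example 3.2.** The following stratum defines the transitive closure of $E$:
$$\begin{array}{ll}
S(x)\lor S'(x)\leftarrow E(x,y) & V_1(x,y)\leftarrow S'(x),E(z,y)\\
T(y)\leftarrow S(x),E(x,y)\qquad & V_1(x,y)\leftarrow E(x,z),T(y)\\
T(y)\leftarrow T(x),E(x,y)
\end{array}$$
If there is a nonempty directed path from $a$ to $b$, then $V_1(a,b)$ follows both from $S(a)$ and from $S'(a)$. Otherwise it fails in the least model in which $S=\{a\}$ and $S'$ is the complement of $S$.

With $E=\mathrm{Before}$, the second view of the introduction is given by
$$\begin{array}{l}
M_1(x)\lor M_2(x)\lor M_3(x)\leftarrow \mathrm{Job}(x)\\
V_2\leftarrow \mathrm{Conflict}(x,y),M_i(x),M_i(y),\neg V_1(x,y),\neg V_1(y,x)\qquad(i=1,2,3).
\end{array}$$

**Lemma 3.3.** *Negation-free queries are preserved under homomorphisms of unrestricted instances. Each of their answers is already an answer on a finite subinstance.*

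*Proof.* Both claims follow by induction on the strata. For the first, a model that omits the image of $V_j(\mathbf a)$ pulls back to a model that omits $V_j(\mathbf a)$. For the second, propositional compactness shows that $V_j(\mathbf a)$ follows from finitely many ground rules, facts and tuples of earlier views. ∎

## 4 Relationships with Existing Languages

*GN-Datalog* [3] is included in GN-Datalog$^\vee$. Its rules may be guarded by derived relations of lower strata. However, all entries of a derived tuple occur in one database fact. We can therefore split a rule into cases according to the relation of that fact and the positions of the entries, identifying variables where necessary, and obtain guards from $\sigma$. Each derived relation then becomes a view, defined by a private copy of its stratum. The final union of conjunctive queries becomes a set of output rules.

*Frontier-guarded disjunctive Datalog* is, after the same treatment of guards, the negation-free case with one stratum. Its Boolean queries are the complements of GMSNP sentences, and it captures several classes of ontology-mediated queries [8]. Containment for GMSNP is 2NExpTime-complete [5, 14].

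*Nested monadically defined queries* [13] test a candidate answer $\mathbf a$ by running a monadic program in which special constants, called flags, name the entries $a_i$. They translate as in Example 3.2, under the active-domain semantics. We guess sets $S_i,S_i'$ that cover the active domain and let the $i$-th flag range over $S_i$. We output $\mathbf a$ if the test succeeds or some $a_i$ lies in $S_i'$. For the purpose of containment, other constants can be treated as additional flags. Bourhis, Krötzsch and Rudolph [13] showed that containment of monadic Datalog in such queries of nesting depth $n$ is $(n+2)$-ExpTime-hard, on finite and on unrestricted instances.

*Guarded negation fixed-point logic* [4] has been extended with unguarded parameters by Benedikt, Bourhis and Vanden Boom [6], who proved satisfiability decidable on unrestricted structures. A transitive closure fragment of this extension is 2ExpTime-complete [17]. These logics lie within least fixed-point logic. By Dawar's theorem that 3-colourability is not definable there [16], they cannot express the view $V_2$ of Example 3.2. Conversely, we do not claim to capture the nested and alternating fixed points of [4, 6].

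## 5 Query Containment

**Theorem 5.1.** *Containment of GN-Datalog$^\vee$ queries is decidable on finite instances. It is also decidable on unrestricted instances. Neither problem is decidable in elementary time.*

The two problems differ. Using Example 3.2, a query can say that $E$ is nonempty and acyclic and that every edge is followed by another edge. This query holds on some infinite instance and on no finite one.

Guardedness can be dropped from a negation-free left-hand query. The argument is the one used for Datalog in [3].

**Corollary 5.2.** *It is decidable whether a disjunctive Datalog query without negation or constants, not necessarily guarded, is contained in a GN-Datalog$^\vee$ query on all finite instances that satisfy a given Boolean GN-Datalog$^\vee$ query.*

*Proof.* Guard each rule of the left-hand query by an atom over a fresh database relation. This can only remove answers, and it removes none when the fresh relations are full on the active domain. So the existence of a counterexample is unaffected. Now conjoin the Boolean query to the left-hand query and apply Theorem 5.1. ∎

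The rest of this section derives Theorem 5.1 from statements that are proved in the appendix.

### 5.1 Specifications

We first separate what a counterexample must contain from what it must avoid. The latter is described by colourings.

A *colouring system* over a schema $\tau$ with positive arities has a finite set of *marks*, including $z_1,\dots,z_r$, and *sorts* $1,\dots,d$. A *colour* is a set of marks. A *colouring* $\chi$ of an instance assigns a colour to each element. It *refutes* a tuple $(a_1,\dots,a_s)$, where $s\le r$, if $z_i\in\chi(a_i)$ for all $i\le s$.

Each sort $j$ has a symbol $W_j$ of arity at most $r$ and finitely many *patterns*. A pattern is a conjunction of relational atoms and *colour conditions*, which state that a variable has or lacks a mark. All patterns use variables among $y_1,\dots,y_k$, for a fixed $k\ge1$.

- The first sorts are *basic*, one for each $R\in\tau$. Such a sort has the arity of $R$ and the single pattern "$R(\mathbf y)$ holds and $\mathbf y$ is refuted".
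- In the patterns of any other sort $j$, the relational atoms use only symbols $W_i$ with $i<j$.

By induction on $j$, a colouring of $J$ is *$j$-valid* if no pattern of sort $j$ has a match, and $W_j(J)$ consists of the tuples over $\mathit{adom}(J)$ that no $j$-valid colouring refutes. For the basic sort $j$ of $R$, the relation $W_j(J)$ is just $R$. The same induction shows that homomorphisms preserve $W_j$ and pull back $j$-valid colourings to $j$-valid colourings.

A *specification* consists of a schema $\tau$ with a distinguished relation Start, a colouring system over $\tau$, and, for each $R\in\tau$, a negation-free query $q_R$ of the same arity as $R$. An instance $J$ *meets the demands* if $\mathbf a\in q_R(J)$ for every fact $R(\mathbf a)$ of $J$. It is a *solution* if, in addition, it has a Start-fact and a $d$-valid colouring.

**Proposition 5.3.** *From GN-Datalog$^\vee$ queries $q_1,q_2$ one can compute a specification that has a finite solution iff containment fails on finite instances, and an unrestricted solution iff it fails on unrestricted instances.*

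### 5.2 Templates

Fix a specification. We look for solutions inside finitely many infinite instances. Related constructions are the $\omega$-categorical structures that Bodirsky, Knäuer and Rudolph [10] associate with homomorphism-closed second-order queries, and the power structures used for peek arc consistency [9].

Define groups $H_D\le G_D$ of homeomorphisms of $K^D$ as follows. Both are trivial for $D=0$. The group $G_{D+1}$ consists of the maps
$$(x,\xi)\mapsto(l(x),h_x(\xi)),$$
where $l$ is a homeomorphism of $K$ and $x\mapsto h_x\in G_D$ is locally constant. For $H_{D+1}$ we require $l\in L$ and $h_x\in H_D$. For every $n$, these groups preserve the relation "agree on the first $n$ coordinates".

Fix $D$ and a finite set $F$, and write $G,H$ for $G_D,H_D$. Members of $K^D$ are called *points*. Let $U$ be the set of locally constant maps $K^D\to F$, on which $G$ acts by $(ga)(g\xi)=a(\xi)$. A tuple, fact or finite instance written as a subscript of a group denotes the stabiliser of all its elements.

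**Lemma 5.4.** *For each $n$, the groups $G$ and $H$ have finitely many orbits on $U^n$, and $G$ has finitely many orbits on $U^n\times K^D$. These orbits have finite codes that can be listed effectively. Deleting, repeating and permuting entries are computable on codes. From the $H$-code of $\mathbf a$ one can compute its $G$-code, and from that the set of values $\{\mathbf a(\xi):\xi\in K^D\}$.*

Our algorithms represent invariant sets by the codes of their orbits. The next statement applies the Ramsey-theoretic method of [11], which also underlies [5].

**Proposition 5.5.** *Given a tuple $\mathbf a$ over $U$, an $H_{\mathbf a}$-invariant unrestricted instance $I$ with elements in $U$, and a negation-free query $q$, one can compute $q(I)$.*

Suppose that we are also given maps $\mathrm{sort}\colon F\to\{1,\dots,d\}$ and $\mathrm{col}$ from $F$ to colours. For $p\in U$, let $\Gamma=G_p$. A point $\xi$ has the sort $\mathrm{sort}(p(\xi))$ and defines the colouring $\chi_\xi(a)=\mathrm{col}(a(\xi))$. Every $g\in\Gamma$ preserves sorts and satisfies $\chi_{g\xi}(ga)=\chi_\xi(a)$.

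**Definition 5.6 (Template).** A *template* consists of some $p\in U$ and a $\Gamma$-invariant unrestricted $\tau$-instance $C$ with elements in $U$, such that:

- **(T1)** Some point has sort $d$.
- **(T2)** If $\xi$ has the basic sort of $R$, then $\chi_\xi$ refutes no tuple of $R$ in $C$.
- **(T3)** Suppose that $\xi$ has a non-basic sort, and that $c_1,\dots,c_k\in\mathit{adom}(C)$ satisfy, under $\chi_\xi$, the colour conditions of a pattern of that sort. Then, for some atom $W_i(\mathbf y)$ of the pattern, the corresponding tuple of $c$'s is refuted by $\chi_\eta$ for a point $\eta$ of sort $i$.

By induction on $j$, the colouring of every point of sort $j$ is $j$-valid on $C$.

**Proposition 5.7.** *From the specification one can compute $D$, $F$, $\mathrm{sort}$, $\mathrm{col}$ and a finite list of templates such that every nonempty finite instance with a $d$-valid colouring is isomorphic to a subinstance of a listed template.*

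### 5.3 Plans

Fix a template. The *cells* of a fact or finite subinstance $B$ of $C$ are the orbits of $\Gamma_B$ on points. There are finitely many, and enlarging $B$ refines them. A *region* of $B$ is a union of its cells.

A *menu* for a fact $f=R(\mathbf a)$ of $C$ is a $\Gamma_f$-invariant subinstance $I\subseteq C$, possibly infinite, with $f\in I$ and $\mathbf a\in q_R(I)$. Each fact has finitely many menus, and Proposition 5.5 computes them.

**Definition 5.8 (Plan).** A *plan* is a finite set of *states*. Each state $v$ has a fact $f_v\in C$, a menu $I_v$ for $f_v$, and a map $\rho_v$ from the regions of $f_v$ to $\mathbb N$. Some $f_v$ is a Start-fact. For every state $v$ and fact $e\in I_v$ there are a state $w$ and $g\in\Gamma$ with $gf_w=e$ such that, for all regions $S$ of $f_v$ and $S'$ of $f_w$,
$$gS'\subseteq S\ \Rightarrow\ \rho_w(S')\le\rho_v(S),\qquad gS'\subsetneq S\ \Rightarrow\ \rho_w(S')<\rho_v(S).\tag{1}$$

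Condition (1) prevents a set of colourings from shrinking forever as one passes from facts to their witnesses. It is akin to Bojańczyk's bounded signatures [12] and to the finite-capacity condition in population control [7].

**Proposition 5.9.** *A template that contains a finite solution has a plan. It is decidable whether a template has a plan.*

**Proposition 5.10.** *If some template has a plan, then the specification has a finite solution.*

### 5.4 The Decision Procedures

*Proof of Theorem 5.1.* Compute the specification and the list of templates. By Propositions 5.7, 5.9 and 5.10, there is a finite solution iff a listed template has a plan, and this is decidable.

We claim that there is an unrestricted solution iff a listed template has a possibly infinite subinstance that meets the demands and has a Start-fact. Such a subinstance is a solution, since it inherits a $d$-valid colouring from the template.

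Conversely, by Lemma 3.3 every solution contains a countable solution $J$: start with a Start-fact and repeatedly add finite witnesses for the demands. Write $J$ as the union of a chain of nonempty finite instances $J_n$. By Proposition 5.7, one listed template receives injective homomorphisms from infinitely many $J_n$, and hence from all. For each $n$ these maps form finitely many $\Gamma$-orbits. König's lemma gives a sequence of orbits that is compatible with restriction. Choosing representatives that successively extend each other embeds $J$ in the template. This proves the claim.

To test the condition, start with $C$ and repeatedly delete all facts whose demand fails, using Proposition 5.5. Every round deletes whole $\Gamma$-orbits, so the process stops. By monotonicity, it stops at the largest subinstance that meets the demands. It remains to look for a Start-fact there.

The lower bound is inherited from [13], as explained in Section 4. ∎

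## 6 Discussion

**Views as Guards.** Guards must be database atoms. A view can be a Cartesian power of the active domain. Allowing views as guards would therefore give all of stratified Datalog, where containment is undecidable.

**Sharing Choices between Strata.** A view does not depend on the disjunctive choices of the stratum that uses it, and later strata do not see its own choices. Our semantics thus differs from the perfect-model and stable-model semantics of a whole disjunctive program. The proof uses this in (T3), where the point $\eta$ need not be related to $\xi$. We leave open whether containment on finite instances stays decidable when a stratum can apply views to its private relations.

**Complexity.** Our procedures run within a tower of exponentials whose height is elementary in the input size. The height depends on the size of rules as well as on the number of strata. We do not know whether containment is elementary for a fixed number of strata.

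## Appendix A. Deferred Proofs

### A.1 Proof of Proposition 5.3

The argument is the same for finite and for unrestricted instances.

**Removing negation.** Rename the strata of $q_1,q_2$ apart and concatenate them. Let $V,V'$ be the two answer views. Extend $\sigma$ to $\sigma'$ by a relation Start of their arity, and by a relation $N^-$ for each database or view symbol $N$, of the same arity as $N$. Replace every $\neg N(\mathbf y)$ by $N^-(\mathbf y)$. Write $\tilde N$ for the negation-free view obtained from a view $N$, and put $\tilde N=N$ for $N\in\sigma$. Consider these conditions on a $\sigma'$-instance.

- **(a)** For each $N$, every tuple of its arity whose entries occur together in a $\sigma$-fact satisfies $\tilde N$ or $N^-$.
- **(b)** No tuple satisfies both $\tilde N$ and $N^-$.
- **(c)** Start is nonempty, and each of its tuples satisfies $\tilde V$ and $(V')^-$.

Negated atoms are guarded. So (a) and (b) imply, by induction on the strata, that each $\tilde V_j$ equals $V_j$ evaluated on the $\sigma$-reduct. By (b) and (c), this reduct is then a counterexample to containment. Conversely, a counterexample satisfies (a)–(c) once we interpret $N^-$ as the complement of $N$ and put an offending answer in Start.

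Condition (a) and the second half of (c) are demands. Each $q_R$ is a union of conjunctive queries over $\sigma'$ and the negation-free views, and the demands for the relations $N^-$ are trivial. Condition (b) says that a nullary negation-free view Bad is false.

**Introducing colourings.** Obtain $\tau$ by adding an *identifier* column to every relation of $\sigma'$, and let $\pi J$ be the result of dropping this column from $J$. The demands carry over to $\tau$ by ignoring identifiers.

After the basic sorts, take one sort for each stratum of the query Bad, in order and with the arity of its view. Thus sort $d$ belongs to Bad. The marks are the $z_i$ and the triples $(R,X,\mathbf i)$, where $R\in\sigma'$, $X$ is private, and $\mathbf i$ is a tuple of positions of $R$ whose length is the arity of $X$. A colouring $\chi$ of $J$ defines
$$X^\chi=\{\mathbf b_{\mathbf i}: R(\mathbf b,u)\in J\text{ and }(R,X,\mathbf i)\in\chi(u)\text{ for some }R,\mathbf i,\mathbf b,u\}.$$

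For each private head atom fix a guard $R(\mathbf x)$, and write the atom as $X(\mathbf x_{\mathbf i})$. The patterns of a stratum express, for each of its rules, the conjunction of two statements.

- *The body holds.* Here database atoms receive fresh identifier variables, a private symbol $X$ is read as $X^\chi$, and an earlier view is read as the symbol $W$ of its sort.
- *The head fails.* For an output rule, this means that $\chi$ refutes the head tuple. For other rules it means that, for each head atom $X(\mathbf x_{\mathbf i})$, the identifier of its guard $R(\mathbf x)$ lacks the mark $(R,X,\mathbf i)$.

We obtain patterns by distributing disjunctions, eliminating equalities by identifying variables, and replacing $\tau$-atoms by the symbols of the basic sorts.

Let $\tilde V$ be the view of sort $j$. We show by induction that $\tilde V(\pi J)\subseteq W_j(J)$, with equality if distinct facts of $J$ have distinct identifiers. Models are taken over $\mathit{adom}(J)$.

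Let a $j$-valid $\chi$ refute $\mathbf a$. Interpret each private $X$ as $X^\chi$, and $\tilde V$ as the set of tuples that $\chi$ does not refute. If the body of a rule holds, then by induction the first statement above holds for some choice of identifiers. By validity the second statement is false, and this makes the head true. We have found a model that omits $\tilde V(\mathbf a)$.

Conversely, let identifiers be distinct, and take a model that omits $\tilde V(\mathbf a)$. Put the mark $z_i$ on $a_i$ only. Put $(R,X,\mathbf i)$ on the identifier of a fact $R(\mathbf b,u)$ exactly when the model contains $X(\mathbf b_{\mathbf i})$. Then $X^\chi$ is included in the model's $X$, and $\mathbf a$ is the only refuted tuple of its length. A match of a pattern would violate a rule in the model. So $\chi$ is $j$-valid.

Consequently, if $J$ is a solution then $\pi J$ satisfies (a)–(c). An instance that satisfies (a)–(c) becomes a solution when its facts are given distinct identifiers. ∎

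### A.2 Proof of Lemma 5.4

View an $n$-tuple as a locally constant map $\mathbf a\colon K^D\to F^n$. For $D=0$, its code is its value. For $D>0$, compactness shows that $x\mapsto\mathbf a(x,\cdot)$ is locally constant and has finite image. The $H$-codes of the maps $\mathbf a(x,\cdot)$ therefore partition $K$ into finitely many clopen parts. The *$H$-code* of $\mathbf a$ lists these codes in decreasing order of their parts. Every nonempty list without repetitions occurs, and $H$ preserves codes.

Suppose that $\mathbf a$ and $\mathbf b$ have the same $H$-code. By Theorem 2.1(1), some $l\in L$ maps each part of $\mathbf a$ onto the corresponding part of $\mathbf b$. By induction, for each $x$ some $h_x\in H_{D-1}$ takes $\mathbf a(x,\cdot)$ to $\mathbf b(lx,\cdot)$. This pair of maps is locally constant in $x$, so $h_x$ can be chosen locally constant. Hence $\mathbf a$ and $\mathbf b$ lie in one $H$-orbit.

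The *$G$-code* is defined in the same way, with sets in place of lists. The same proof applies, since every nonempty clopen subset of $K$ is homeomorphic to $K$.

The code of a pair $(\mathbf a,(x,\xi))$ consists of the $G$-code of $\mathbf a$ and, recursively, the code of $(\mathbf a(x,\cdot),\xi)$. Such a combination occurs exactly when the $G$-code in the second component is a member of the first. Given another pair $(\mathbf b,(x',\xi'))$ with the same code, we can choose $l$ with $lx=x'$, because $K$ is homogeneous. By induction we can also choose $h_x$ with $h_x\xi=\xi'$. So these codes classify the orbits of pairs.

To apply an operation on entries to a code, apply it recursively. In lists, keep only the first occurrence of each resulting code. This is correct because disjoint unions of atoms are ordered by their greatest atoms. The $G$-code arises from the $H$-code by forgetting all orders. The values of $\mathbf a$ are the members of $F^n$ that occur in its code. ∎

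### A.3 Proof of Proposition 5.5

We first show by induction that $H_D$ is extremely amenable. This property passes to continuous homomorphic images. It passes to directed unions of subgroups, by compactness of the sets of fixed points. It also passes from subgroups $P$ and $Q$ to a group $PQ$ in which $P$ is normal, because $Q$ acts on the fixed points of $P$. In particular, it passes to finite direct products.

In $H_{D+1}$, let $P$ be the normal subgroup with $l=\mathrm{id}$, and let $Q$ be the subgroup with $h_x=\mathrm{id}$ for all $x$. Then $H_{D+1}=PQ$. For a finite clopen partition of $K$, the members of $P$ with $h_x$ constant on each part form an image of a finite power of $H_D$, and $P$ is the directed union of these images. The group $Q$ is an image of $L$. All these homomorphisms are continuous, since a clopen subset of $K\times K^D$ has finitely many distinct sections, each taken on a clopen subset of $K$. This completes the induction.

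We now compute the views of $q$ in order. Each is $H_{\mathbf a}$-invariant, so it suffices to test one tuple $\mathbf b$ from each orbit.

Consider the models of $\Pi_j$ over $U$ that omit $V_j(\mathbf b)$. They form a closed subset of the compact space of truth assignments to ground atoms, and $H_{\mathbf{ab}}$ acts continuously on this subset. By Theorem 2.1(2), if there is such a model, then there is an $H_{\mathbf{ab}}$-invariant one.

There are finitely many $H_{\mathbf{ab}}$-invariant interpretations, each given by sets of codes of tuples that extend $\mathbf{ab}$. Whether one of them satisfies a rule can be checked on the codes of the tuples $\mathbf{abc}$, where $\mathbf c$ instantiates the variables of the rule. So we can decide whether $\mathbf b\in V_j(I)$. ∎

### A.4 Proof of Proposition 5.7

Let $D=d(k+1)+1$. Name the first $D-1$ coordinates $(t,i)$, for $1\le t\le d$ and $0\le i\le k$, in lexicographic order.

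Let $A$ be a nonempty finite instance with a $d$-valid colouring. Let $Q_t$ be the set of pairs $(j,\chi)$ such that $j\le d+1-t$ and $\chi$ is a $j$-valid colouring of $A$. It is nonempty, because the colouring without marks is 1-valid. Fix locally constant surjections from $K$ onto the relevant finite sets, so that in each point

- coordinate $(t,0)$ selects a pair $(j_t,\chi_t)\in Q_t$;
- coordinate $(t,i)$, for $i\ge1$, selects an element $b_{t,i}\in\mathit{adom}(A)$;
- the last coordinate selects a number $\theta\in\{1,\dots,d\}$.

Let $p(\xi)$ record $\theta$, all $j_t$, and all colours $\chi_s(b_{t,i})$. For $a\in\mathit{adom}(A)$, let $\hat a(\xi)$ record $\theta$, the colours $\chi_1(a),\dots,\chi_d(a)$, and the list of pairs $(t,i)$ with $b_{t,i}=a$. Let $F$ be the set of all records of these two formats. Put $\mathrm{sort}=j_\theta$ on the first format, let $\mathrm{col}$ be the $\theta$-th colour on the second, and define the remaining values arbitrarily. None of $D,F,\mathrm{sort},\mathrm{col}$ depends on $A$.

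The map $a\mapsto\hat a$ is injective. Let $C$ be the closure of the image of $A$ under $\Gamma=G_p$. Every $c\in\mathit{adom}(C)$ has the following properties.

- **(P1)** The records $c(\xi)$ and $p(\xi)$ have the same $\theta$. If $c(\xi)$ lists $(t,i)$, then its colours are $\chi_1(b_{t,i}),\dots,\chi_d(b_{t,i})$.
- **(P2)** The $t$-th colour in $c(\xi)$ depends only on the coordinates up to $(t,0)$. Whether $(t,i)$ is listed depends only on the coordinates up to $(t,i)$.
- **(P3)** Whatever the earlier coordinates are, coordinate $(t,i)$ can be chosen so that $c(\xi)$ lists $(t,i)$.

These hold for each $\hat a$. The group $\Gamma$ preserves (P1), which is a condition on the pairs $(p(\xi),c(\xi))$. It preserves (P2) and (P3) because it preserves agreement on initial coordinates.

We check that $(p,C)$ is a template. Condition (T1) holds because $Q_1$ contains a pair of sort $d$. Condition (T2) holds for the facts in the image of $A$, since there $\chi_\xi$ is the valid colouring $\chi_\theta$. By invariance it holds for all facts.

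For (T3), let $\xi$ have $\theta=t$ and non-basic sort $j=j_t$. Let $c_1,\dots,c_k$ satisfy the colour conditions of a pattern of sort $j$. Using (P3), change the coordinates $(t,1),\dots,(t,k)$ in turn so that $c_i$ lists $(t,i)$. By (P1) and (P2), the newly selected elements satisfy $\chi_t(b_{t,i})=\chi_\xi(c_i)$.

As $\chi_t$ is $j$-valid on $A$, some atom $W_m(\mathbf y)$ of the pattern fails under $y_i\mapsto b_{t,i}$. Its tuple is refuted by an $m$-valid colouring $\chi$ of $A$. From $1\le m<j\le d+1-t$ we get $t<d$ and $(m,\chi)\in Q_{t+1}$. Change coordinate $(t+1,0)$ to select $(m,\chi)$, and the last coordinate to select $t+1$. The resulting point $\eta$ has sort $m$. By (P2), each $c_i$ still lists $(t,i)$, so $\chi_\eta(c_i)=\chi(b_{t,i})$ by (P1). This proves (T3).

Finally, by Lemma 5.4 there are finitely many choices of $p$ up to $G$, and finitely many $G_p$-invariant instances for each. Conditions (T1)–(T3) depend only on the sets of values of tuples $(p,\mathbf c)$ of bounded length. So all templates can be listed up to $G$. ∎

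### A.5 Proof of Proposition 5.9

Let $A\subseteq C$ be a finite solution. Take its facts as states, with $f_v=v$. Let $I_v$ be the closure of $A$ under $\Gamma_v$, which is a menu by monotonicity. Let $\rho_v(S)$ be the number of cells of $A$ inside $S$. Each $e\in I_v$ has the form $gw$ with $w\in A$ and $g\in\Gamma_v$. Since $gS=S$ for every region $S$ of $v$, the inclusions in (1) are equivalent to $S'\subseteq S$ and $S'\subsetneq S$. Both sets are unions of cells of $A$, so (1) holds.

For decidability, consider a game between Builder and Spoiler whose positions are the $\Gamma$-orbits of facts of $C$. Builder first chooses an orbit of Start-facts. At the orbit of a representative $f$, Builder chooses a menu for $f$, and loses if there is none. Spoiler chooses a $\Gamma_f$-orbit of facts $e$ in the menu, and play continues at the $\Gamma$-orbit of $e$.

Name the cells of a fact $f$ by the codes of the triples $(p,f,\xi)$, and name regions by sets of such codes. Names are preserved by $\Gamma$. Each move determines which named regions of $e$ are included, or properly included, in which named regions of $f$. This is computable from the codes of $(p,f,e,\xi)$.

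A *trace* of a play starts at some round and chooses a named region in that round and every later one, each included in the preceding one. Builder wins an infinite play if no trace has infinitely many proper inclusions. A nondeterministic Büchi automaton recognises the complement of this condition. By Theorem 2.1(3), it remains to show that Builder wins iff there is a plan.

Given a plan, Builder maintains a state $v$ with $f_v$ in the current orbit and plays $I_v$. She updates the state as in Definition 5.8. By (1), the values of $\rho$ never increase along a trace, and they decrease at proper inclusions. So she wins.

Conversely, take a finite-memory winning strategy. Let the states be the reachable pairs of a position and a memory value, with their representative facts and chosen menus. Form a graph on the pairs $(v,S)$, where $S$ is a region of $f_v$, whose edges are the trace steps along moves allowed by the strategy. No directed cycle contains a proper inclusion, since Spoiler could otherwise reach and repeat it. Let $\rho_v(S)$ be the largest number of proper inclusions on a directed walk from $(v,S)$. This number is finite and satisfies (1). ∎

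### A.6 A Lemma on Covers

The following lemma is in the tradition of the theorems of Ash [1], Ribes and Zalesskii [21], and Herwig and Lascar [18]. The iterated cover in its proof is the construction used by Auinger and Steinberg [2], taken modulo 2. For the use of finite covers in guarded logics, see Otto [20].

Let $N$ be a connected graph and $\Omega$ a nonempty finite set. Suppose that each edge $e$ of $N$ carries an equivalence relation $\approx_e$ on $\Omega$. A *labelling* of a graph $Y$ over $N$ is a map $\Lambda$ from its vertices to $\Omega$ such that $\Lambda(x)\approx_e\Lambda(y)$ for each edge $e$ from $x$ to $y$. Constant maps are labellings.

Let $\mathrm{Val}_Y(\mathbf x)$ be the set of tuples $\Lambda(\mathbf x)$, for all labellings $\Lambda$ of $Y$. Call $\mathbf x$ *tame* if there is a tree $T$ over $N$ with a tuple $\mathbf t$ of vertices, lying over the same vertices of $N$ as $\mathbf x$, such that $\mathrm{Val}_T(\mathbf t)\subseteq\mathrm{Val}_Y(\mathbf x)$.

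**Lemma A.1.** *For every $k$, the graph $N$ has a cover in which all tuples of length at most $k$ are tame.*

*Proof.* Single vertices are tame, and repeating entries preserves tameness. Labellings lift to covers, so every tuple that lies over a tame tuple is tame.

For a cover $Y$ of $N$, consider the graph whose vertices are the pairs $(x,\varphi)$, with $x$ a vertex and $\varphi$ a set of edges of $Y$. Each edge $e$ from $x$ to $y$ gives edges from $(x,\varphi)$ to $(y,\varphi\triangle\{e\})$. Let $Y^+$ be a connected component of this graph. It is a cover of $Y$.

Fix vertices $(x_i,\varphi_i)$ of $Y^+$. For a vertex $u$ of $Y$, write $i\sim_u j$ if $\varphi_i$ and $\varphi_j$ contain the same edges incident with $u$. We use three observations.

**(O1)** *If $x_i\ne x_j$, then $\varphi_i\triangle\varphi_j$ contains a path from $x_i$ to $x_j$.*

This set consists of the edges used an odd number of times by some walk from $x_i$ to $x_j$. So $x_i$ and $x_j$ are its only vertices of odd degree.

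**(O2)** *Let a labelling $\Lambda_P$ of $Y$ be given for each $\sim_u$-class $P$, all with the same value at $u$. Then some labelling of $Y^+$ has value $\Lambda_P(x_i)$ at $(x_i,\varphi_i)$ whenever $i\in P$.*

Assign one of the given labellings to each set of edges incident with $u$, using $\Lambda_P$ for the set determined by $P$. Label $(x,\varphi)$ by the value at $x$ of the labelling assigned to the part of $\varphi$ incident with $u$. The labelling in use changes only along edges incident with $u$, and at $u$ all the labellings agree.

**(O3)** *Let $e\in\varphi_1\triangle\varphi_2$ join $u$ and $u'$, and let $\Lambda_1,\Lambda_2$ be labellings of $Y$ with $\Lambda_1(u)\approx_e\Lambda_2(u')$. Then some labelling of $Y^+$ has value $\Lambda_i(x_i)$ at $(x_i,\varphi_i)$ for $i=1,2$.*

Use $\Lambda_1$ where $\varphi$ agrees with $\varphi_1$ on $e$, and $\Lambda_2$ elsewhere. The four values of $\Lambda_1,\Lambda_2$ at $u,u'$ are all $\approx_e$-equivalent.

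**Pairs.** Put $N_0=N$ and $N_{s+1}=N_s^+$. We show by induction that a pair in $N_s$ is tame if its set of values has at most $s$ members. All pairs in $N_s$ are then tame for $s=|\Omega|^2$. The case $s=0$ is vacuous.

Let $Y=N_s$, and let $(x_1,\varphi_1),(x_2,\varphi_2)$ be a pair in $Y^+$ whose set of values $R$ has at most $s+1$ members. If $x_1=x_2$, the pair is tame. Otherwise (O1) gives a path $x_1=u_0,\dots,u_m=x_2$ in $\varphi_1\triangle\varphi_2$. Let $E_i$ be the equivalence relation of its edge between $u_i$ and $u_{i+1}$, and put
$$A_i=\mathrm{Val}_Y(x_1,u_i),\qquad B_i=\mathrm{Val}_Y(u_i,x_2).$$
Writing relational composition from left to right, (O2) and (O3) give
$$A_iB_i\subseteq R,\qquad A_iE_iB_{i+1}\subseteq R.$$
All these relations are reflexive, so $A_i$, $B_i$ and $E_i$ are subsets of $R$.

If $R$ is transitive, then $E_0\cdots E_{m-1}\subseteq R$, and the path itself is the required tree.

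Otherwise there is no $i$ with $A_i=B_i=R$. Also $A_0$ and $B_m$ differ from $R$, since they are the identity relation. Take the largest $i<m$ with $A_i\ne R$. Then $B_{i+1}\ne R$. Thus $A_i$ and $B_{i+1}$ have at most $s$ members, and the pairs $(x_1,u_i)$ and $(u_{i+1},x_2)$ are tame. Join their trees by the edge between $u_i$ and $u_{i+1}$. The set of values of the resulting pair lies in $A_iE_iB_{i+1}\subseteq R$.

**Longer tuples.** Let $k\ge3$, and suppose that all shorter tuples in $Y$ are tame. We show that every $k$-tuple $((x_i,\varphi_i))_i$ in $Y^+$ is tame. This is clear if two of the $x_i$ coincide, so assume that they are distinct.

Suppose that, for some $u$, all $\sim_u$-classes $P$ have at most $k-2$ members. Each tuple $((x_i)_{i\in P},u)$ is then tame. Glue their trees together at the vertices that represent $u$. By (O2), the resulting tree shows that the $k$-tuple is tame.

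It remains to show that there is such a $u$. Suppose not. Then each $\sim_u$ either has one class, or has exactly two, one of which is a singleton $\{\ell(u)\}$. For $i\ne j$, consider an edge $e$ on a path given by (O1), with endpoints $u,u'$. At both endpoints $i$ and $j$ are inequivalent, so $\ell(u)$ and $\ell(u')$ are defined and lie in $\{i,j\}$. Moreover, each of them is the unique index whose set $\varphi$ disagrees on $e$ with the other $k-1\ge2$ sets. Hence $\ell(u)=\ell(u')$.

Following the path gives $\ell(x_i)=\ell(x_j)\in\{i,j\}$. So the common value $\ell(x_1)=\ell(x_2)=\ell(x_3)$ lies in $\{1,2\}\cap\{1,3\}\cap\{2,3\}$, which is empty. ∎

### A.7 Proof of Proposition 5.10

Fix a plan. For each state $v$, with $f_v=R(\mathbf a)$, Lemma 3.3 gives a finite $B_v\subseteq I_v$ with $f_v\in B_v$ and $\mathbf a\in q_R(B_v)$. We glue copies of these instances along a suitable graph.

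**Step 1: a graph of witnesses.** Let $c$ bound the number of cells of each $B_v$. Take a finite set of *tokens*. A *placement* at $v$ puts each token in a cell of $f_v$, so that each nonempty region $S$ receives at least $(2c)^{\rho_v(S)+1}$ tokens. We take enough tokens for every state to have a placement.

For each placement $\mu$ at $v$, fix a refinement $\mu^+$ that distributes the tokens of each cell of $f_v$ as evenly as possible among the cells of $B_v$ inside it. A cell of $f_v$ has $n\ge2c$ tokens, so each of its subcells receives at least $n/(2c)\ge1$ tokens.

For $e\in B_v$, choose $w$ and $g$ as in Definition 5.8. For each token $\omega$, let $\mu'(\omega)$ be the cell of $f_w$ with $\mu^+(\omega)\subseteq g\mu'(\omega)$. We claim that $\mu'$ is a placement at $w$. Let $S'$ be a nonempty region of $f_w$, and let $S$ be the least region of $f_v$ that includes $gS'$.

- If $gS'=S$, then $S'$ receives the tokens of $S$, and $\rho_w(S')\le\rho_v(S)$.
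- Otherwise $\rho_w(S')<\rho_v(S)$. Each cell of $f_v$ in $S$ has a subcell inside $gS'$. So $S'$ receives at least $(2c)^{\rho_v(S)}\ge(2c)^{\rho_w(S')+1}$ tokens.

Form a graph whose vertices are the pairs $x=(v,\mu)$, labelled with $B_x=B_v$ and $f_x=f_v$. For each $e\in B_v$, add an edge to $(w,\mu')$ labelled $g$. Let $M$ be a connected component in which some $f_x$ is a Start-fact.

A *section* $\lambda$ of a graph over $M$ chooses a cell $\lambda(x)$ of $B_x$ at each vertex $x$. For every edge from $x$ to $y$ labelled $g$, we require that $\lambda(x)$ and $g\lambda(y)$ lie in the same cell of $gf_y$. Sections lift along graph homomorphisms. On a connected graph, all points in the cells of a section lie in one $\Gamma$-orbit, so the section has a well-defined sort.

Each token $\omega$ gives the section $(v,\mu)\mapsto\mu^+(\omega)$ of $M$. Since every subcell received a token, we obtain:

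$(\ast)$ *In every cover of $M$, each cell of each $B_x$ is the value at $x$ of some section.*

**Step 2: gluing.** For a cover $N$ of $M$, define a finite instance $A(N)$ as follows. Take disjoint copies of the $B_x$, one for each vertex of $N$. For each edge from $x$ to $y$ labelled $g$, and each entry $a$ of $f_y$, identify $a$ in the copy at $y$ with $ga$ in the copy at $x$.

The instance $A(N)$ has a Start-fact. Each of its facts is the image of some $f_y$, and $B_y$ maps homomorphically into $A(N)$. By Lemma 3.3, $A(N)$ meets the demands. It remains to choose $N$ so that $A(N)$ has a $d$-valid colouring.

A section $\lambda$ of $N$ colours $A(N)$: the element $a$ of the copy at $x$ receives $\chi_\xi(a)$, for any $\xi\in\lambda(x)$. The choice of $\xi$ does not matter, since $\Gamma_{B_x}$ fixes $a$. The identifications are respected too. For an edge as above, an entry $a$ of $f_y$, and points $\xi\in\lambda(x)$ and $\eta\in\lambda(y)$, we have
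$$\chi_\xi(ga)=\chi_{g\eta}(ga)=\chi_\eta(a).$$
A cover $N'$ of $N$ gives a homomorphism $A(N')\to A(N)$. So a section whose colouring is valid stays valid when lifted to further covers.

**Step 3: making the colourings valid.**

**Claim.** *Let $\lambda$ be a section of sort $j$ of a cover $N$ of $M$. Then $N$ has a cover $N'$ such that the lift of $\lambda$ gives a $j$-valid colouring of $A(N')$.*

We use induction on $j$. If $j$ is basic, take $N'=N$. Every fact of $A(N)$ comes from a single $B_x\subseteq C$, on which the colouring is $\chi_\xi$ for a point $\xi$ of sort $j$. So (T2) gives validity.

Let $j$ be non-basic, and let $\Omega$ be the finite set of all sections of $N$. For an edge $e$ from $x$ to $y$, put $\omega\approx_e\omega'$ if $\omega(y)$ and $\omega'(y)$ lie in the same cell of $f_y$.

For a vertex $u$ of a graph over $N$, write $\bar u$ for its image in $N$. By the definitions, a map $\Lambda$ from the vertices to $\Omega$ is a labelling exactly when $u\mapsto\Lambda(u)(\bar u)$ is a section. By $(\ast)$, every section arises in this way. Lemma A.1 therefore gives a cover $N_1$ of $N$ with the following property.

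$(\ast\ast)$ *For all vertices $x_1,\dots,x_k$ of $N_1$ there is a tree $T$ over $N$, with vertices $t_1,\dots,t_k$ satisfying $\bar t_i=\bar x_i$, such that for each section $\kappa$ of $T$ some section $\kappa'$ of $N_1$ has $\kappa'(x_i)=\kappa(t_i)$ for all $i$.*

The graph $N_1$ has finitely many sections of sort less than $j$. Applying the induction hypothesis to their lifts one after another, we obtain a cover $N'$ of $N_1$ on which all of them are valid.

Suppose that a pattern of sort $j$ has a match in $A(N')$ under the colouring of $\lambda$. Let $y_i$ be matched by the element $a_i$ of the copy at a vertex $x_i'$. Let $x_i$ be the image of $x_i'$ in $N_1$, and take $T$ and the $t_i$ from $(\ast\ast)$. We also write $\lambda$ for its lift to $T$.

We place $T$ inside the template. That is, we choose a point $\xi$, and $\gamma_t\in\Gamma$ for every vertex $t$ of $T$, such that
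$$\xi\in\gamma_t\lambda(t),\qquad \gamma_t\,g f_{t'}=\gamma_{t'}f_{t'}\quad\text{for each edge from $t$ to $t'$ labelled }g.\tag{2}$$
At an arbitrary root $t$, take $\gamma_t=\mathrm{id}$ and any $\xi\in\lambda(t)$. Suppose that just one end of an edge from $t$ to $t'$ has been treated. Choose the group element for the other end provisionally, so that $\gamma_tg=\gamma_{t'}$. Then $\gamma_t\lambda(t)$ and $\gamma_{t'}\lambda(t')$ lie in the same cell of the fact $e=\gamma_{t'}f_{t'}$, and the set at the treated end contains $\xi$. Since $\Gamma_e$ is transitive on this cell, multiplying the provisional choice on the left by a suitable member of $\Gamma_e$ achieves (2). As $T$ is a tree, this treats all vertices consistently.

Put $c_i=\gamma_{t_i}a_i\in\mathit{adom}(C)$. By (2), $\chi_\xi(c_i)$ is the colour of the element that matches $y_i$, and $\xi$ has sort $j$. By (T3), the pattern has an atom $W_m(\mathbf y)$, with $m<j$, whose tuple of $c$'s is refuted by $\chi_\eta$ for a point $\eta$ of sort $m$.

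Let $\kappa(t)$ be the cell of $B_t$ that contains $\gamma_t^{-1}\eta$. This is a section of $T$. Indeed, for an edge as in (2), the element $\gamma_t^{-1}\gamma_{t'}g^{-1}$ fixes $gf_{t'}$ and takes $g\gamma_{t'}^{-1}\eta$ to $\gamma_t^{-1}\eta$.

Let $\kappa'$ be the section of $N_1$ given by $(\ast\ast)$. It has sort $m$, so its colouring of $A(N')$ is $m$-valid. This colouring gives the element that matches $y_i$ the colour
$$\chi_{\gamma_{t_i}^{-1}\eta}(a_i)=\chi_\eta(c_i).$$
It therefore refutes the tuple that matches $W_m(\mathbf y)$. So this atom is false in $A(N')$, contrary to the choice of the match. The claim follows.

By (T1) and $(\ast)$, the graph $M$ has a section of sort $d$. The claim gives a cover $N'$ of $M$ such that $A(N')$ has a $d$-valid colouring. By Step 2, $A(N')$ is a finite solution. ∎
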